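\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{parskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\let\pa\partial

\title[The error bound for Inf-Sup networks]
{A short proof of the error bound for Inf-Sup neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Inf-SupNet, a method of Huo and Liu, solves an elliptic boundary value problem by training two networks towards a saddle point of a Lagrangian. For the Poisson problem, their main theorem bounds the error by an approximation error, a sampling error and the duality gap of the training loss. This note proves the theorem and its quantitative form from textbook facts. The $H^{1/2}$ stability estimate comes from Green's formula and the trace theorem in one more dimension. The rates come from the inequality $a^2\le 2ab+(b-a)^2$, applied at each sampling point, and they are at least as good as the original ones.
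\end{abstract}

\maketitle

\section{Introduction}

Neural PDE solvers replace a boundary value problem by an optimization problem whose loss is evaluated at random points. In the Inf-SupNet method of Huo and Liu \cite{HL}, the objective is the boundary mismatch, and the equation is a constraint whose multiplier is a second network. Let $(u_n,v_n)$ be the pair of networks after $n$ training steps, and let $u$ solve the Poisson problem. The main result of \cite{HL} is the decomposition
\[
\|u_n-u\|_{H^{1/2}(\Omega)}^2+\|v_n\|_{L^2(\Omega)}^2\le C\,(I_{NN}+I_{MC}+I_{GP})
\]
into approximation error, sampling error and duality gap \cite[Theorem 2]{HL}, together with its quantitative form \cite[Theorem 3]{HL}. In the latter the first two terms become $M^{2-s}$ and $N^{-1/2}+N_b^{-1/2}$. Here $s\ge3$ is the smoothness, the width is of order $M^d$, and $N,N_b$ are the numbers of interior and boundary points.

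The work in that proof lies in three places. The $H^{1/2}$ norm is reached through elliptic estimates in Sobolev spaces of negative order. The rates require separate bounds for the two parts of $I_{NN}$ and for four Monte Carlo integrals, three of which involve auxiliary networks. Those networks come from a long explicit construction. We simplify all three steps.

{\bf Contribution.}
\begin{itemize}
\item We prove the stability estimate by one integration by parts and the ordinary trace theorem, applied on the region under the graph of the torsion function (Lemma \ref{lm:stab}).
\item We show that the duality gap controls the \emph{sampled} least-squares error, whatever the sample (Lemma \ref{lm:gap}). Then $I_{NN}$ and $I_{MC}$ need not be estimated at all. Probability enters once, for a sum of nonnegative terms that contains no auxiliary network.
\item Since the approximation error now enters squared, a classical polynomial construction is sufficient. We give it in full. The resulting rates are $M^{5-2s}$ and $N^{-1}+N_b^{-1}$.
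\end{itemize}
Our theorems are numbered as in \cite{HL}. The statements printed there need two constant factors corrected and their probabilistic meaning made precise. Remarks \ref{rm:half} and \ref{rm:compare} do this, with examples showing that the changes are necessary.

\subsection*{Related work}
The closest work is \cite{HL} and its extension to other linear problems by Chen and Liu \cite{CL}, where stability is a hypothesis of the decomposition. The comparison pair $(\tilde u,\tilde v)$ below is due to Huo and Liu, as is the telescoping step in Theorem \ref{thm2}.

\subsection*{Stability:}
Lemma \ref{lm:stab} is known. It is derived from Schechter's estimates \cite{Sch} in \cite{MZ}, and from \cite{Sch,MRV} in \cite{HL}. The ingredients of our proof are also classical. Green's formula for the square of a function is the usual starting point of Littlewood--Paley estimates, and distance-weighted gradients are known to control fractional norms \cite[Section 4]{JK}. We know no reference for obtaining this control from a subgraph, though the device may be folklore.

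\subsection*{Approximation and sampling:}
The analysis in \cite{HL} uses the networks of \cite{DLM}. We use instead Jackson's theorem, in the simultaneous form found in \cite{BBL}, and Mhaskar's divided differences \cite{Mha}; see \cite{LMX} for a recent alternative. Lemma \ref{lm:gap} is a discrete saddle-point analogue of the C\'ea lemma for residual minimization \cite{MZ}. Lemma \ref{lm:mc} is the standard Chernoff bound for a lower tail.

\subsection*{Organization}
Section 2 recalls the method. Section 3 lists the classical facts we need and recalls the equivalence with the PDE. Section 4 proves the decomposition and the rates, and Section 5 concludes. The appendix contains the approximation result and an example.

\noindent\textbf{Notations.}
Throughout, $\Omega\subset\R^d$ is a bounded domain with smooth boundary. For non-integer $\sigma>0$, $C^\sigma$ denotes the H\"older space on $\overline\Omega$; note that $W^{k,\infty}(\Omega)$ embeds in $C^{k-1/2}$ for $k\ge1$. For a $d$-dimensional set $S$, either $\Omega$ or a Lipschitz surface in $\R^{d+1}$,
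\[
\|w\|_{H^{1/2}(S)}^2=\int_S w^2+\int_S\int_S\frac{|w(x)-w(x')|^2}{|x-x'|^{d+1}}.
\]
Constants $C_\Omega$ depend only on $\Omega$. Constants $C$ may also depend on the smoothness index.

\section{The method}

\subsection{The inf-sup problem}
Given $f\in L^2(\Omega)$ and $g\in H^{3/2}(\pa\Omega)$,\footnote{This is the assumption of \cite[Section 2.1]{HL}. The exponent is misprinted as $2/3$ in Theorem 1 there.} consider
\begin{equation}\label{eq:pde}
-\Delta u=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\pa\Omega.
\end{equation}
The method starts from the problem
\begin{equation}\label{eq:is}
\inf_{w\in H^2(\Omega)}\ \sup_{q\in L^2(\Omega)}\cL(w,q),\qquad
\cL(w,q)=\frac12\int_{\pa\Omega}(w-g)^2+\int_\Omega(-\Delta w-f)\,q .
\end{equation}

\subsection{Networks and training loss}
The two variables are restricted to network classes $\cU,\cV$, and $\cL$ is replaced by
\[
\hL(w,q)=\frac{|\pa\Omega|}{2N_b}\sum_{i=1}^{N_b}(w-g)^2(x_b^i)+\frac{|\Omega|}{N}\sum_{i=1}^{N}\big((-\Delta w-f)\,q\big)(x^i),
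\]
where the points $x^i\in\Omega$ and $x_b^i\in\pa\Omega$ are independent and uniformly distributed. Training alternates gradient ascent and descent, with new points at each iteration. The analysis does not use the training rule, so $(u_n,v_n)$ may be any element of $\cU\times\cV$. Its duality gap is
\[
I_{GP}=\sup_{q\in\cV}\hL(u_n,q)-\inf_{w\in\cU}\hL(w,v_n).
\]
The choice $(w,q)=(u_n,v_n)$ shows that $I_{GP}\ge0$.

\section{Theoretical results}

\subsection{Classical facts}
Besides density and extension theorems for smooth domains, we use the following.
\begin{itemize}
\item[(F1)] Problem \eqref{eq:pde} has a unique solution in $H^2(\Omega)$ \cite[Chapter 2]{Gri}. If $g=0$ and $f\in C^\sigma$ with $\sigma>0$ not an integer, then $\|u\|_{C^{\sigma+2}}\le C\|f\|_{C^\sigma}$ (Schauder's estimate \cite[Chapter 6]{GT}).
\item[(F2)] The torsion function $\phi$, which solves \eqref{eq:pde} with $f=1$ and $g=0$, is smooth on $\overline\Omega$. It is positive in $\Omega$, and its outer normal derivative is $-|\nabla\phi|<0$ on $\pa\Omega$ (the maximum principle and Hopf's lemma \cite[Section 3.2]{GT}).
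\item[(F3)] If $D\subset\R^{d+1}$ is a bounded Lipschitz domain, then $\|W\|_{H^{1/2}(\pa D)}\le C_D\|W\|_{H^1(D)}$ for $W\in H^1(D)$ (the trace theorem \cite[Theorem 1.5.1.3]{Gri}).
\end{itemize}

\subsection{Equivalence with the PDE}
We include the following for completeness. The argument is contained in \cite{HL,CL}.

\begin{theorem}\label{thm1}
A function $w\in H^2(\Omega)$ attains the infimum in \eqref{eq:is} if and only if it is the solution $u$ of \eqref{eq:pde}.
\end{theorem}

\begin{proof}
The supremum over $q$ is $\frac12\|w-g\|^2_{L^2(\pa\Omega)}$ if $-\Delta w=f$, and $+\infty$ otherwise. It is therefore nonnegative, and it vanishes exactly when $w=u$.
\end{proof}

\section{Error analysis}

Define the quadratic form
\[
Q(w,q)=\int_{\pa\Omega}w^2+\int_\Omega\big((\Delta w)^2+q^2\big).
\]
We first show that $Q(u_n-u,v_n)$ controls the error.

\begin{lemma}\label{lm:stab}
Every $w\in H^2(\Omega)$ satisfies
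$\|w\|_{H^{1/2}(\Omega)}^2\le C_\Omega\big(\|w\|_{L^2(\pa\Omega)}^2+\|\Delta w\|_{L^2(\Omega)}^2\big)$.
\end{lemma}

\begin{proof}
By density we may assume $w\in C^\infty(\overline\Omega)$. Green's formula for $w^2$ and $\phi$ reads
\[
\int_\Omega\big(w^2+2\phi|\nabla w|^2+2\phi\,w\Delta w\big)=\int_{\pa\Omega}|\nabla\phi|\,w^2 .
\]
Since $|2\phi\,w\Delta w|\le\frac12w^2+2\phi^2(\Delta w)^2$, we get
\begin{equation}\label{eq:green}
\int_\Omega\Big(\frac12w^2+2\phi|\nabla w|^2\Big)\le\int_{\pa\Omega}|\nabla\phi|\,w^2+2\int_\Omega\phi^2(\Delta w)^2 .
\end{equation}
Let $D=\{(x,y):x\in\Omega,\ 0<y<\phi(x)\}$. Its two smooth faces meet transversally, because $\nabla\phi\ne0$ on $\pa\Omega$, so $D$ is a Lipschitz domain. Apply (F3) to $W(x,y)=w(x)$. As $\Omega\times\{0\}\subset\pa D$,
\[
\|w\|_{H^{1/2}(\Omega)}^2\le\|W\|_{H^{1/2}(\pa D)}^2\le C_\Omega\|W\|_{H^1(D)}^2=C_\Omega\int_\Omega\phi\,\big(w^2+|\nabla w|^2\big).
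\]
Now use \eqref{eq:green} and the boundedness of $\phi$ and $\nabla\phi$.
\end{proof}

In particular,
\begin{equation}\label{eq:stab}
\|u_n-u\|_{H^{1/2}(\Omega)}^2+\|v_n\|_{L^2(\Omega)}^2\le C_\Omega\,Q(u_n-u,v_n).
\end{equation}

\subsection{Error decomposition}
Following \cite{HL}, put $\tilde v=-\Delta u_n-f=-\Delta(u_n-u)$, and let $\tilde u\in H^2(\Omega)$ solve
\begin{equation}\label{eq:tilde}
-\Delta\tilde u=f-v_n\quad\text{in }\Omega,\qquad\tilde u=g\quad\text{on }\pa\Omega.
\end{equation}

\begin{theorem}\label{thm2}
Take any $w\in\cU$ and $q\in\cV$, for example best approximations of $\tilde u$ and $\tilde v$, and set
\begin{align*}
I_{NN}&=|\cL(u_n,q)-\cL(u_n,\tilde v)|+|\cL(w,v_n)-\cL(\tilde u,v_n)|,\\
I_{MC}&=|\cL(u_n,q)-\hL(u_n,q)|+|\cL(w,v_n)-\hL(w,v_n)|.
\end{align*}
Then
\begin{align}
\tfrac12\|u_n-u\|_{L^2(\pa\Omega)}^2+\|\Delta(u_n-u)\|_{L^2(\Omega)}^2+\|v_n\|_{L^2(\Omega)}^2&\le I_{NN}+I_{MC}+I_{GP},\label{eq:dec}\\
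\|u_n-u\|_{H^{1/2}(\Omega)}^2+\|v_n\|_{L^2(\Omega)}^2&\le C_\Omega(I_{NN}+I_{MC}+I_{GP}).\label{eq:dec2}
\end{align}
\end{theorem}

\begin{proof}
The left side of \eqref{eq:dec} equals $\cL(u_n,\tilde v)-\cL(\tilde u,v_n)$. Replacing $(\tilde u,\tilde v)$ by $(w,q)$ changes this by at most $I_{NN}$, and then replacing $\cL$ by $\hL$ changes it by at most $I_{MC}$. What remains is $\hL(u_n,q)-\hL(w,v_n)\le I_{GP}$. Finally, \eqref{eq:stab} gives \eqref{eq:dec2}.
\end{proof}

\begin{remark}\label{rm:half}
The factor $\frac12$ in \eqref{eq:dec} appears in the proof of \cite[Theorem 2]{HL} but not in its statement. It cannot be improved. If $f=g=0$, $u_n=1$ and $v_n=0$, then $w=q=0$ are best approximations, $I_{NN}=I_{MC}=0$ and $I_{GP}=|\pa\Omega|/2$. Thus \eqref{eq:dec} is an equality.
\end{remark}

\subsection{Error bounds}
Let $s\ge3$ and $M\ge1$ be integers. From now on, $\cU$ and $\cV$ consist of the $\tanh$ networks with two hidden layers of fixed widths, at least $d$ and $(M+1)^d$ respectively. Let $0<K<\infty$ satisfy
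\begin{equation}\label{eq:K}
\|u\|_{W^{s,\infty}(\Omega)}+\|u_n\|_{W^{s,\infty}(\Omega)}+\|v_n\|_{W^{s-2,\infty}(\Omega)}\le K.
\end{equation}
We pass from $I_{GP}$ to $Q$ through the sampled form
\[
\hat Q(w,q)=\frac{|\pa\Omega|}{N_b}\sum_{i=1}^{N_b}w^2(x_b^i)+\frac{|\Omega|}{N}\sum_{i=1}^{N}\big((\Delta w)^2+q^2\big)(x^i).
\]

\begin{lemma}\label{lm:gap}
For every choice of sampling points, $\hat Q(u_n-u,v_n)\le2I_{GP}+CK^2M^{5-2s}$.
\end{lemma}

\begin{proof}
Let $w\in\cU$ and $q\in\cV$. By \eqref{eq:tilde} and the inequality $a^2\le2ab+(b-a)^2$,
\begin{align*}
\tilde v^2&\le2(-\Delta u_n-f)\,q+(q-\tilde v)^2&&\text{in }\Omega,\\
v_n^2&\le2(\Delta w+f)\,v_n+(\Delta w-\Delta\tilde u)^2&&\text{in }\Omega,\\
(u_n-u)^2&=(u_n-g)^2-(w-g)^2+(w-\tilde u)^2&&\text{on }\pa\Omega.
\end{align*}
Summing over the sampling points with their weights gives
\begin{equation}\label{eq:cea}
\hat Q(u_n-u,v_n)\le2\big(\hL(u_n,q)-\hL(w,v_n)\big)+\hat Q(w-\tilde u,q-\tilde v).
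\end{equation}
The first term on the right is at most $2I_{GP}$. For the second, note that $u-\tilde u$ vanishes on $\pa\Omega$ and $-\Delta(u-\tilde u)=v_n$. Hence (F1) and \eqref{eq:K} give $\|\tilde u\|_{C^{s-1/2}}+\|\tilde v\|_{C^{s-5/2}}\le CK$. By Proposition \ref{prop} in the appendix we can choose $w$ and $q$ with
\[
\|w-\tilde u\|_{C^2}+\|q-\tilde v\|_{C^0}\le CKM^{5/2-s}.
\]
Then $\hat Q(w-\tilde u,q-\tilde v)\le CK^2M^{5-2s}$.
\end{proof}

For the sampling step we treat $(u_n,v_n)$ as fixed when the points are drawn, as the Monte Carlo estimate in \cite{HL} does. This applies, by conditioning, to the points that the algorithm draws at step $n+1$.

\begin{lemma}\label{lm:mc}
For every $t>0$, with probability at least $1-e^{-t}$,
\[
Q(u_n-u,v_n)\le2\hat Q(u_n-u,v_n)+C_\Omega K^2\,t\,(N^{-1}+N_b^{-1}).
\]
\end{lemma}

\begin{proof}
The variable $S=\hat Q(u_n-u,v_n)$ has mean $Q(u_n-u,v_n)$. It is a sum of independent terms $X_i\in[0,B]$, where $B=C_\Omega K^2(N^{-1}+N_b^{-1})$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
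\[
\mathbb E\,e^{-S/B}\le\prod_i\Big(1-\frac{\mathbb EX_i}{2B}\Big)\le e^{-\mathbb ES/(2B)}.
\]
Markov's inequality gives $\mathbb P\big(S<\frac12\mathbb ES-Bt\big)\le e^{-t}$.
\end{proof}

Applying \eqref{eq:stab}, Lemma \ref{lm:mc} and Lemma \ref{lm:gap} in this order proves the following theorem.

\begin{theorem}\label{thm3}
Let $s\ge3$ and $M\ge1$ be integers, and let $\cU,\cV$ be the classes of $\tanh$ networks with two hidden layers of widths at least $d$ and $(M+1)^d$. Let the solution $u$ of \eqref{eq:pde} and the pair $(u_n,v_n)\in\cU\times\cV$ satisfy \eqref{eq:K}, and draw the sampling points independently of this pair. Then for every $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:final}
\|u_n-u\|_{H^{1/2}(\Omega)}^2+\|v_n\|_{L^2(\Omega)}^2\le CK^2\Big(M^{5-2s}+\frac tN+\frac t{N_b}\Big)+C_\Omega I_{GP}.
\end{equation}
\end{theorem}

\begin{remark}\label{rm:compare}
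Here is how \cite[Theorem 3]{HL} follows. The width used there exceeds $5^dM^d\ge(M+1)^d$, and the constant there depends on the three norms in \eqref{eq:K}. The left side of \eqref{eq:final} never exceeds $CK^2$, and $I_{GP}\ge0$. So $t/N$ may be replaced by $\min\{1,t/N\}\le\sqrt{t/N}$, and likewise for $N_b$. Put $t=\nu^2/2$ with $\nu>0$, and note that $5-2s\le2-s$. With probability at least $1-e^{-\nu^2/2}$,
\begin{equation}\label{eq:orig}
\|u_n-u\|_{H^{1/2}(\Omega)}^2+\|v_n\|_{L^2(\Omega)}^2\le CK^2\big(M^{2-s}+\nu N^{-1/2}+\nu N_b^{-1/2}\big)+C_\Omega I_{GP}.
\end{equation}
This is the bound of \cite{HL}. Its normal random variables, which come from the central limit approximation, have become a Gaussian tail estimate valid for all $N$ and $N_b$.

The constants depend on the domain, as the stability constant in \cite{HL} does. The factor $C_\Omega$ in front of $I_{GP}$ is omitted there, but it is needed. In the example of Remark \ref{rm:half} the left side is $|\Omega|$ and $I_{GP}=|\pa\Omega|/2$ for all $M,N,N_b$, and $\Omega$ may be a large ball. Independence, which is implicit in \cite{HL}, is needed as well; see the appendix.
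\end{remark}

\begin{remark}
With unrestricted output weights, as in \cite{HL}, the gap $I_{GP}$ can be infinite. The proof tests it only on the two networks in \eqref{eq:cea}. Theorem \ref{thm3} therefore remains true when the parameters are confined to a box containing those of $u_n,v_n,w,q$, and the gap is then finite. We do not estimate the size of this box.
\end{remark}

\section{Concluding remarks}

The error bound for Inf-SupNet is a chain of three comparisons. The duality gap controls the sampled least-squares error, the sampled error controls its mean, and the mean controls the $H^{1/2}$ error. The first comparison is pointwise, so it holds for any quadrature rule with positive weights. The squared approximation error also pays for the half derivative given up in Schauder's estimate. We therefore avoid the endpoint bound $\|u-\tilde u\|_{W^{s,\infty}}\le C\|v_n\|_{W^{s-2,\infty}}$ invoked in \cite{HL}, which elliptic theory does not provide when $d\ge2$.

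\appendix
\section*{Appendix}

The following result is classical in substance. Its proof is the usual proof of Jackson's theorem, followed by the argument of Mhaskar \cite{Mha}.

\begin{prop}\label{prop}
Let $j\ge0$ and $M\ge1$ be integers, and let $\sigma>j$ be a non-integer. For every $h\in C^\sigma$ there is a $\tanh$ network $w$, with hidden layers of widths $d$ and $(M+1)^d$, such that
\[
\|h-w\|_{C^j}\le C(\Omega,\sigma)\,M^{j-\sigma}\|h\|_{C^\sigma}.
\]
\end{prop}

\begin{proof}
We first find a polynomial with this accuracy. Extend $h$ to $\R^d$ with comparable norm \cite[Chapter VI]{Ste}, choose $R$ with $\overline\Omega\subset(-R,R)^d$, and put $F(y)=h(R\cos y_1,\dots,R\cos y_d)$. Fix a real Schwartz function $\kappa$, even in each variable, whose Fourier transform is supported in $[-1,1]^d$ and equals $1$ near $0$. Let $F_M(y)=\int F(y-z/M)\kappa(z)\,dz$. Since $\kappa$ has integral $1$ and its other moments vanish, Taylor's formula for the derivatives of $F$ gives
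\[
\|F-F_M\|_{C^j(\R^d)}\le CM^{j-\sigma}\|h\|_{C^\sigma}.
\]
In each variable $F_M$ is an even trigonometric polynomial of degree at most $M$. Thus $F_M(y)=p(R\cos y_1,\dots,R\cos y_d)$, where $p$ is a combination of the monomials $x^\alpha$ with $\alpha\in\{0,\dots,M\}^d$. As $\arccos(x_i/R)$ is smooth on $\overline\Omega$, the same bound holds for $\|h-p\|_{C^j}$.

It remains to show that $p$ is a $C^j$ limit of networks of the stated size. Since $\tanh$ is analytic and not a polynomial, there is $b$ with $\tanh^{(k)}(b)\ne0$ for $0\le k\le dM$. We have
\[
\pa_a^\alpha\tanh(a\cdot x+b)\big|_{a=0}=\tanh^{(|\alpha|)}(b)\,x^\alpha .
\]
Replace $\pa_a^\alpha$ by the forward difference quotient of step $\delta$. As $\delta\to0$, this exhibits $p$ as a $C^j$ limit of combinations of the $(M+1)^d$ functions $\tanh(\delta\beta\cdot x+b)$, $\beta\in\{0,\dots,M\}^d$. These form the second hidden layer. For the first, replace each $x_i$ by $\varepsilon^{-1}\tanh(\varepsilon x_i)$, which tends to $x_i$ in $C^j$ as $\varepsilon\to0$.
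\end{proof}

We end with an example, not used in the proofs, showing that \eqref{eq:orig} can fail if the pair depends on the sample. Let $f=g=0$, $[0,1]^d\subset\Omega$, $N_b=N$ and $m=\lceil(2N)^{1/d}\rceil$. Divide $[0,1]^d$ into $m^d$ open cubes. At least half of them contain no sampling point. Fix a nonzero $\psi\ge0$ in $C_c^\infty((0,1)^d)$, place a translate of $m^{1-s}\psi(m\,\cdot)$ in each empty cube, and call the sum $r$. Let $-\Delta z=r$ with $z=0$ on $\pa\Omega$. Then $\|z\|_{C^s}\le C$ by (F1), and $\int_\Omega z=\int_\Omega\phi r\ge c\,m^{1-s}$. Moreover $\Delta z(x^i)=0$ and $z(x_b^i)=0$ at all sampling points.

Networks with two hidden layers of unrestricted width form a linear space, which is dense in $C^s$ by Proposition \ref{prop}. A dense subspace meets every closed subspace of finite codimension in a dense subset. So for large $M$ there is a network $u_n$, as close to $z$ in $C^s$ as we wish, that satisfies the same $2N$ linear conditions. With $v_n=0$ we have $I_{GP}=0$ and $K\le C$. Yet the squared error is at least $c\,N^{-2(s-1)/d}$, which is not $O(N^{-1/2})$ when $d>4(s-1)$.

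\end{document}
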